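# A SHARP CRITERION FOR THE DIRECTIONAL DIFFERENTIABILITY OF PARABOLIC OBSTACLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the solution map $S$ of a parabolic obstacle system is directionally differentiable. The system involves a symmetric second-order elliptic operator with smooth coefficients on a bounded Lipschitz domain. Lower bounds are imposed on some of the components on an arbitrary closed set $E$. We prove that $S$ is directionally differentiable if and only if, at Lebesgue-almost every point of $E$, the principal symbol couples no constrained component to any other component. If this maximum principle condition is violated, then the difference quotients may diverge even in the sense of distributions. If $E$ is a null set, then no condition is needed, and this is precisely the case in which the difference quotients always converge strongly in the energy space. The necessity part extends to symmetric systems of higher order and to general convex pointwise constraints. The sufficiency part rests on an equi-integrability property of parabolic potentials.

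**Key words.** Evolution variational inequality, Parabolic obstacle system, Thin obstacle, Hadamard directional differentiability, Maximum principle, Parabolic potential, Optimal control

**AMS subject classifications.** 35B30, 35B50, 35K87, 49J40, 49K40

**1. Introduction.** The subject of this paper is the solution map $S:u\mapsto y$ of evolution variational inequalities (EVIs) of the form

$$
\left.\begin{aligned}
&y\in L^2(0,T;V)\cap H^1(0,T;H),\qquad y(0)=y_0,\\
&y(t)\in K,\quad \langle y'(t)+Ay(t)-u(t),v-y(t)\rangle\ge 0\quad\forall v\in K,\ \text{for a.a. }t\in(0,T).
\end{aligned}\right\}\tag{P}
$$

The state has $N$ components, and $A$ is a symmetric elliptic system of second order with smooth coefficients and principal symbol $M(x,\xi)$. The set $K$ requires the first $n$ components to be non-negative on a closed set $E\subset\overline\Omega$; see Assumption 2.4. Our main result, Theorem 4.1, states that $S$ is directionally differentiable if and only if

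$$
M_{ij}(x,\xi)=0\quad\text{for all }\xi\in\mathbb R^d,\ i\le n,\ j\ne i,\text{ and Lebesgue-a.a. }x\in E. \tag{MP}
$$

At a given point $x$, this is the classical condition for the frozen principal part to preserve the signs of the constrained components, cf. [9]. We further show that the difference quotients of $S$ converge strongly in $L^2(0,T;V)$ for all data if and only if $E$ has Lebesgue measure zero.

The background of these results is as follows. For elliptic variational inequalities, Mignot [12] and Haraux [10] showed that polyhedricity of $K$ implies directional differentiability, whatever the operator. For parabolic problems, two different methods are known. Jarušek et al. [11] transferred the elliptic argument to the scalar Signorini problem by means of a Lipschitz estimate in $H^{1/2}(0,T;H)$. Christof [7] showed that this estimate fails for the classical obstacle problem. He proved differentiability for scalar unilateral constraints by observing that the difference quotients are monotone, obtained weak convergence in $L^2(0,T;V)$, and asked whether the argument extends to other classes of EVIs [7, Section 6]. Since then, it has been extended to quasi-variational inequalities [2,8], and Blomeyer and Christof [3] have treated the scalar bilateral problem. To our knowledge, all results for parabolic problems concern scalar operators with a maximum principle. Brokate and Christof [6] found that finite-dimensional sweeping processes on polyhedra are directionally differentiable exactly when the polyhedron is non-obtuse. Our sets $K$ are described by orthants, so that obstruction is absent here.

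Theorem 4.1 answers the question of [7] for linear symmetric systems with lower bounds. Where the constraint occupies positive volume, the maximum principle is forced by the conclusion, so no other method can dispense with it. Where the constraint occupies no volume, the maximum principle is irrelevant, however irregular $E$ may be. For the parabolic Lamé system, for example, Signorini and fractal obstacles of measure zero give a directionally differentiable solution map, and obstacles of positive measure do not.

The paper is organized as follows.

Section 2 contains the assumptions, two stability estimates, and examples.

In Section 3, we construct counterexamples with smooth data. They cover symmetric operators of any order and general convex pointwise constraints.

Section 4 contains the main theorem. The central step is to show that, in the scalar problem, the energy lost under weak convergence is absolutely continuous with respect to the space variable.

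Section 5 draws consequences for optimal control, and Section 6 lists open questions.

**2. Setting and Preliminaries.** We begin with an abstract framework.

ASSUMPTION 2.1 (Standing Assumptions).

- (i) $V\hookrightarrow H\hookrightarrow V^*$ is a Gelfand triple of separable real Hilbert spaces.
- (ii) $A:V\to V^*$ is linear, continuous and symmetric, and $\langle Av,v\rangle\ge c_A\|v\|_V^2-\kappa\|v\|_H^2$ holds for all $v\in V$ with constants $c_A>0$, $\kappa\ge0$.
- (iii) $K\subset V$ is closed and convex, $y_0\in K$, and $T>0$.

We write $\mathcal V:=L^2(0,T;V)$ and $\mathcal H:=L^2(0,T;H)$. For every $u\in\mathcal H$, the problem (P) has a unique solution [5, Theorem 3.6, Proposition 3.12]. We call $\varphi:=y'+Ay-u\in\mathcal V^*$ its multiplier.

LEMMA 2.2. *There is a constant $C_0=C_0(c_A,\kappa,T)$ with the following property. Let $y$ solve (P) for some $u\in\mathcal V^*$, and let $J=(t_1,t_2)\subset(0,T)$. Suppose that $z\in L^2(J;V)\cap H^1(J;H)$ takes values in $K$ and satisfies*

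$$\langle z'+Az-u-r_1-r_2,v-z\rangle\ge-\rho\qquad\forall v\in K,\ \text{a.e. in }J,$$

*with $0\le\rho\in L^1(J)$. Then*

$$\|y-z\|_{C(\bar J;H)}+\|y-z\|_{L^2(J;V)}\le C_0\Big(\|(y-z)(t_1)\|_H+\|r_1\|_{L^1(J;H)}+\|r_2\|_{L^2(J;V^*)}+\|\rho\|_{L^1(J)}^{1/2}\Big).$$

*Proof.* Test the two inequalities with $z$ and $y$, respectively, and add them. For $w:=y-z$, this gives

$$\tfrac12\tfrac{d}{dt}\|w\|_H^2+c_A\|w\|_V^2\le\kappa\|w\|_H^2+\|r_1\|_H\|w\|_H+\|r_2\|_{V^*}\|w\|_V+\rho .$$

The inequalities of Young and Gronwall yield the claim. $\square$

Consequently, $S$ extends uniquely to a map $S:\mathcal V^*\to\mathcal V\cap C([0,T];H)$ with Lipschitz constant $C_0$. Whenever (P) has a solution for some $u\in\mathcal V^*$, this solution is $S(u)$. Given $u$, $h$ and $\tau>0$, we set

$$y:=S(u),\qquad y_\tau:=S(u+\tau h),\qquad \delta_\tau:=(y_\tau-y)/\tau .$$

For $u,h\in\mathcal H$, we denote the multipliers of $y$ and $y_\tau$ by $\varphi$ and $\varphi_\tau$.

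LEMMA 2.3. *For $u,h\in\mathcal H$, the functions $\langle\varphi_\tau,y-y_\tau\rangle$ and $\langle\varphi,y_\tau-y\rangle$ are non-negative a.e. in $(0,T)$. Their integrals are at most $C\tau^2\|h\|_{\mathcal V^*}^2$, where $C$ is independent of $u$, $h$ and $\tau$.*

*Proof.* The signs follow from (P). The sum of the two functions equals $-\tau^2\langle\delta_\tau'+A\delta_\tau-h,\delta_\tau\rangle$, whose integral is at most $\tau^2(\kappa\|\delta_\tau\|_{\mathcal H}^2+\|h\|_{\mathcal V^*}\|\delta_\tau\|_{\mathcal V})$. Now use the Lipschitz continuity of $S$. $\square$

We turn to obstacle systems. Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain, let $Q:=(0,T)\times\Omega$, and write $v^\pm:=\max(0,\pm v)$. The Lebesgue measure of a set $E$ is denoted by $|E|$. For a closed set $\Gamma\subset\overline\Omega$, let $H^1_\Gamma$ be the closure in $H^1(\Omega)$ of the functions that vanish a.e. in a neighborhood of $\Gamma$. This space is an ideal:

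$$v\in H^1(\Omega),\quad w\in H^1_\Gamma,\quad |v|\le|w|\qquad\Longrightarrow\qquad v\in H^1_\Gamma. \tag{2.1}$$

Indeed, if $w_j\to w$ in $H^1(\Omega)$, then $\min(v^\pm,|w_j|)\to v^\pm$.

ASSUMPTION 2.4 (Obstacle Systems).

- (i) $1\le n\le N$, and $D\subset\partial\Omega$ and $E\subset\overline\Omega$ are closed sets.
- (ii) $H:=L^2(\Omega)^N$ and $V:=(H^1_D)^N$.
- (iii) $A$ satisfies Assumption 2.1(ii) and has the form
$$\langle Av,w\rangle=\int_\Omega\sum_{k,l=1}^d a^{kl}\partial_lv\cdot\partial_kw+a^0v\cdot w\,dx,$$
where $a^{kl},a^0\in C^\infty(\mathbb R^d)^{N\times N}$, $(a^{kl})^\top=a^{lk}$ and $(a^0)^\top=a^0$.
- (iv) $K:=\{v\in V\mid v_i^-\in H^1_E\text{ for }i=1,\dots,n\}$, $y_0\in K$, and $T>0$.

By (2.1), $K$ is a closed convex cone. Its definition expresses that $v_i\ge0$ quasi everywhere on $E$, cf. [1, Section 9.1]. The principal symbol $M(x,\xi):=\sum_{k,l}a^{kl}(x)\xi_k\xi_l$ is symmetric. As usual, Assumption 2.1(ii) implies that it is positive definite for $x\in\overline\Omega$ and $\xi\ne0$.

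EXAMPLE 2.5 (Scalar Problems). *For $N=1$, the condition (MP) is void. The choice $E=\overline\Omega$ gives the classical obstacle problem, and $E\subset\partial\Omega$ gives a Signorini problem.*

EXAMPLE 2.6 (Cross-Diffusion). *Let $A=-M_0\Delta$ with a symmetric positive definite matrix $M_0$, let $n=N$, and let $E=\overline\Omega$. Then (MP) holds if and only if $M_0$ is diagonal.*

EXAMPLE 2.7 (Lamé System). *Let $N=d\ge2$, and let $A$ be the operator of isotropic linear elasticity with Lamé constants $\lambda\ge0$, $\mu>0$. Assumption 2.1(ii) follows from Korn's inequality, and $M(x,\xi)=\mu|\xi|^2I+(\lambda+\mu)\xi\xi^\top$. Hence, (MP) holds if and only if $|E|=0$.*

**3. A Counterexample.** The necessity of (MP) is a special case of a result that requires very little of the admissible set.

ASSUMPTION 3.1 (Standing Assumptions for Section 3). Assumption 2.1 holds with $y_0=0$, and:

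- (i) $H=L^2(\Omega)^N$, and $V$ is a closed subspace of $H^m(\Omega)^N$, $m\ge1$, that contains $C_c^\infty(\Omega)^N$.
- (ii) On $C_c^\infty(\Omega)^N$, $A$ acts as a differential operator $\sum_{|\alpha|\le2m}A_\alpha\partial^\alpha$ with smooth coefficients. Its symbol $M(x,\xi):=(-1)^m\sum_{|\alpha|=2m}A_\alpha(x)\xi^\alpha$ is symmetric and positive definite for $\xi\neq0$.
- (iii) $Z\subset\mathbb R^N$ is closed and convex with $0\in Z$, and $E\subset\Omega$ is measurable. Every $v\in K$ satisfies $v(x)\in Z$ a.e. on $E$, and every $Z$-valued $v\in C_c^\infty(\Omega)^N$ belongs to $K$.
- (iv) At some $z_0\in\partial Z$, the tangent cone of $Z$ is a half-space $\{w\mid\nu\cdot w\ge0\}$ with $|\nu|=1$.

THEOREM 3.2 (Failure of Differentiability). *Suppose that Assumption 3.1 holds and that $|E|>0$.*

- (I) *There exist $u,h\in C_c^\infty(Q)^N$ such that $\delta_\tau$ does not converge strongly in $\mathcal V$ as $\tau\searrow0$.*
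- (II) *Suppose that $m\ge2$, or that, for all $x$ in a subset of $E$ of positive measure, $\nu$ fails to be an eigenvector of $M(x,\xi)$ for some $\xi$. Then there exist $u,h,f\in C_c^\infty(Q)^N$ such that $(\delta_\tau,f)_{\mathcal H}$ has no limit as $\tau\searrow0$.*

The mechanism behind (II) is an overshoot. Without a maximum principle, pushing a function towards the admissible side only where it violates the constraint can carry its mean value strictly past the obstacle. We first produce this effect on $\mathbb T:=\mathbb R/2\pi\mathbb Z$.

LEMMA 3.3. *Let $M$ be a symmetric positive definite matrix, and let $\mathcal A:=M(-\partial_\theta^2)^m$. Then there exist $s_*>0$, $0\le\Lambda\in C_c^\infty((0,s_*)\times\mathbb T)$ and $F\in C^\infty([0,s_*]\times\mathbb T)^N$ with $\partial_\theta F\not\equiv0$ and*

$$\partial_sF+\mathcal AF=\Lambda\nu,\qquad F(0,\cdot)=-\nu,\qquad \nu\cdot F<0\ \text{ on }\operatorname{supp}\Lambda. \tag{3.1}$$

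*If $m\ge2$ or $M\nu\notin\mathbb R\nu$, then one can achieve that the mean value $\beta$ of $\nu\cdot F(s_*,\cdot)$ is positive.*

*Proof.* Starting from the constant function $-\nu$, we alternate two operations. The first is the free evolution $f\mapsto e^{-s\mathcal A}f$, which preserves mean values. The second is a *push* $f\mapsto f+\psi\nu$, where $0\le\psi\in C^\infty(\mathbb T)$ and $\nu\cdot f+\psi<0$ on $\operatorname{supp}\psi$.

Any such finite sequence that begins and ends with a free evolution gives rise to a solution of (3.1). To see this, replace the push $\psi_j$ at time $s_j$ by the source $\omega_\epsilon(s-s_j)\psi_j\nu$, where $\omega_\epsilon\in C_c^\infty(0,\epsilon)$ is a probability density. By Duhamel's formula, $F$ is then, on $[s_j,s_j+\epsilon]$, uniformly $O(\epsilon)$-close to a convex combination of the states before and after the push. This gives the sign condition for small $\epsilon$. The final mean value is unchanged. A single non-constant push proves the first assertion.

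For the second assertion, it suffices to reach a state $f$ such that $\nu\cdot f$ is positive somewhere. A last push that approximates $(\nu\cdot f)^-$ in $L^1(\mathbb T)$ then makes the mean value positive.

Suppose that $M\nu\notin\mathbb R\nu$, and set $\Pi:=I-\nu\nu^\top$. Push to $-(\frac12+\frac14\cos\theta)\nu$ and evolve for a short time $s$. The result is $-\frac12\nu-\frac14\cos\theta\,e^{-sM}\nu$. Its normal component is at most $-\frac14$, and its tangential part is $w\cos\theta$ with $w=\frac s4\Pi M\nu+O(s^2)$. For small $s$, we thus have $\nu\cdot w=0$ and $\nu\cdot Mw>0$. Hence, $\nu\cdot e^{-s'M}w\ne0$ for some $s'>0$. Push to $-\eta\nu+w\cos\theta$ and evolve for the time $s'$. The normal component becomes $-\eta+\cos\theta\,(\nu\cdot e^{-s'M}w)$, which is positive somewhere if $\eta>0$ is small.

Suppose now that $M\nu=\lambda\nu$ and $m\ge2$. Push to $-(\eta+\frac18(1-\cos\theta)^2)\nu$ and evolve for a time $s$. At $\theta=0$, the normal component is

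$$-\eta-\tfrac1{16}\big(3-4e^{-\lambda s}+e^{-4^m\lambda s}\big).$$

The bracket vanishes at $s=0$ and has the derivative $(4-4^m)\lambda<0$ there. The expression is therefore positive for suitable small $s$ and $\eta$. $\square$

*Proof of Theorem 3.2.* We place rescaled copies of $F$ at times that accumulate at $t_*:=T/2$. Each copy is activated only by perturbations of a particular size.

*Step 1: Construction.* Let $x_0$ be a density point of $E$ and let $\xi\ne0$. In case (II), choose them such that the last part of Lemma 3.3 applies to $M:=M(x_0,\xi)$. Let $F$, $\Lambda$, $s_*$, $\beta$ be as in that lemma, and let $\eta\in(0,1)$ be a parameter to be fixed later. Rescaling a bump function around $x_0$, we find $0\ne\chi\in C_c^\infty(\Omega;[0,1])$ with

$$|M(x,\xi)-M|\le\eta\ \text{ on }\operatorname{supp}\chi,\qquad \|\chi\mathbb 1_{\Omega\setminus E}\|_{L^2}\le\eta\|\chi\|_{L^2}. \tag{3.2}$$

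Set $\zeta:=\chi\nu$ and $y_*:=\hat\chi z_0$, where $\hat\chi\in C_c^\infty(\Omega;[0,1])$ equals one on $\operatorname{supp}\chi$.

Let $\omega_0$ be a cutoff function that equals one on $\operatorname{supp}\Lambda$ and is compactly supported in $\{\nu\cdot F<0\}\cap((0,s_*)\times\mathbb T)$. Define

$$c:=1+\max|F|,\qquad Y:=\omega_0(\eta^2-\nu\cdot F)+(1-\omega_0)c .$$

Then $Y>0$ and $Y+\nu\cdot F>0$ everywhere, $Y+\nu\cdot F=\eta^2$ on $\operatorname{supp}\Lambda$, and $Y=c$ near $s=0$ and $s=s_*$.

The radial cone of $Z$ at $z_0$ is convex and dense in a half-space, so it contains the open half-space. Every compact subset of the latter lies in the convex hull of finitely many of its points. Hence, there is a $c_0>0$ with

$$z_0+2c_0\nu\in Z,\qquad z_0+\tau(Y\nu+F)\in Z\quad\forall\tau\in[0,c_0]. \tag{3.3}$$

Choose $0<t_1<t_2<\dots$ with $t_k\to t_*$, and choose $\ell_k>0$ such that $\hat t_k:=t_k+s_*\ell_k^{2m}<t_{k+1}$. On $I_k:=[t_k,\hat t_k]$, write

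$$F_k(t,x):=F\big((t-t_k)/\ell_k^{2m},\,x\cdot\xi/\ell_k\big),$$

and define $Y_k$ and $\Lambda_k$ in the same way. Let $\omega_k$ be a smooth non-decreasing function on $[\hat t_k,t_{k+1}]$ that equals zero near the left endpoint and one near the right endpoint. Define $\varepsilon_k$ to be $c\,\omega_{k-1}$ on $[\hat t_{k-1},t_k]$, $Y_k$ on $I_k$, $c(1-\omega_k)$ on $[\hat t_k,t_{k+1}]$, and zero elsewhere. For $k=1$, the first piece is replaced by the constant $c$ on $[0,t_1]$.

Choose $\tau_k>0$ and $\sigma_k:=\min(1,\min Y)\,\tau_k$ recursively such that

$$\tau_1\max Y\le c_0,\qquad \tau_k\|\varepsilon_k\|_{C^k(\overline Q)}\le2^{-k}\sigma_{k-1}\quad(k\ge2). \tag{3.4}$$

Then $\varepsilon:=\sum_k\tau_k\varepsilon_k$ is smooth, satisfies $0\le\varepsilon\le c_0$, and vanishes for $t\ge t_*$. Finally, take $\vartheta\in C_c^\infty((0,T);[0,1])$ with $\vartheta=1$ on $[t_1,3T/4]$, and set

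$$y:=\vartheta(y_*+\varepsilon\zeta),\qquad u:=y'+Ay,\qquad h:=-(\vartheta\zeta)'-A(\vartheta\zeta).$$

By (3.3), $y$ takes values in $K$. Thus $y=S(u)$ and $\varphi=0$.

As long as $\varepsilon\ge\tau$, the function $y-\tau\vartheta\zeta$ is admissible and solves the linear equation with right-hand side $u+\tau h$. Therefore

$$\delta_{\tau_k}=-\vartheta\zeta\ \text{ on }[0,t_k],\qquad \delta_{\sigma_k}=-\vartheta\zeta\ \text{ on }[0,\hat t_k]. \tag{3.5}$$

*Step 2: The perturbation $\tau_k$.* On $I_k$, we compare $y_{\tau_k}$ with $z:=y+\tau_k\chi F_k$. This function takes values in $K$ by (3.3), and $z(t_k)=y_{\tau_k}(t_k)$ by (3.5). Set $\mu:=\tau_k\ell_k^{-2m}\mathbb 1_E\Lambda_k\zeta$. Every $v\in K$ satisfies $\nu\cdot(v-z_0)\ge0$ a.e. on $E$, so

$$(\mu,v-z)_H\ge(\mu,y_*-z)_H\ge-\tau_k^2\ell_k^{-2m}\eta^2\|\Lambda\|_\infty\|\chi\|_{L^2}^2 .$$

By (3.1) and the product rule, $z'+Az-(u+\tau_kh)-\mu=\tau_kr$ with

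$$r=\ell_k^{-2m}\chi\Big[(M(x,\xi)-M)\big((-\partial_\theta^2)^mF\big)_k+\mathbb 1_{\Omega\setminus E}\Lambda_k\nu\Big]+O(\ell_k^{1-2m}).$$

Since $|I_k|=s_*\ell_k^{2m}$, Lemma 2.2 and (3.2) yield

$$\|\delta_{\tau_k}-\chi F_k\|_{C(I_k;H)}+\|\delta_{\tau_k}-\chi F_k\|_{L^2(I_k;V)}\le C_1\eta\|\chi\|_{L^2}+o(1) \tag{3.6}$$

as $k\to\infty$, where $C_1$ does not depend on $\eta$ or $\chi$.

Periodic averaging and $\partial_\theta^mF\not\equiv0$ show that $\liminf_k\|\chi F_k\|_{L^2(I_k;V)}\ge c_1\|\chi\|_{L^2}$, with $c_1>0$ independent of $\eta$ and $\chi$. For small $\eta$, the norms $\|\delta_{\tau_k}\|_{L^2(I_k;V)}$ thus stay away from zero although $|I_k|\to0$. This excludes strong convergence in $\mathcal V$ and proves (I).

From now on, we consider case (II). Averaging in (3.6) gives

$$(\delta_{\tau_k}(\hat t_k),\zeta)_H\ge(\beta-C_1\eta)\|\chi\|_{L^2}^2-o(1).$$

On $[t_1,3T/4]$, we have $y+c_0\zeta\in K$ and hence $c_0\langle\varphi_\tau,\zeta\rangle\ge-\langle\varphi_\tau,y-y_\tau\rangle$. We integrate this inequality from $\hat t_k$ to $t$, using $\varphi_\tau=\tau(\delta_\tau'+A\delta_\tau-h)$, Lemma 2.3, and the boundedness of $\delta_\tau$ in $C([0,T];H)$. Uniformly for $t\in[t_*,3T/4]$, this gives

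$$(\delta_{\tau_k}(t),\zeta)_H\ge(\beta-C_1\eta)\|\chi\|_{L^2}^2-C(t-t_*)-o(1). \tag{3.7}$$

*Step 3: The perturbation $\sigma_k$.* On $[\hat t_k,t_{k+1}]$, the function $\varepsilon$ depends only on $t$ and decreases from $c\tau_k\ge\sigma_k$ to $c\tau_{k+1}\le\sigma_k$. On this interval, set

$$z:=y_*+(\varepsilon-\sigma_k)^+\zeta,\qquad \mu:=-\varepsilon'\mathbb 1_{\{\varepsilon<\sigma_k\}}\mathbb 1_E\zeta .$$

On $[t_{k+1},3T/4]$, set $z:=y_*$ and $\mu:=0$. Then $z(\hat t_k)=y_{\sigma_k}(\hat t_k)$ by (3.5), and $(\mu,v-z)_H\ge0$ for all $v\in K$.

On the first interval, the residual $z'+Az-(u+\sigma_kh)-\mu$ equals

$$-\varepsilon'\mathbb 1_{\{\varepsilon<\sigma_k\}}\mathbb 1_{\Omega\setminus E}\zeta-\min(\varepsilon,\sigma_k)A\zeta-\sigma_kh .$$

The first term has $L^1(H)$-norm at most $\sigma_k\eta\|\chi\|_{L^2}$, and the other two are $O(\sigma_k)$ in $H$. On the second interval, the residual is $-(\partial_t+A)(\varepsilon\zeta)-\sigma_kh$, which is $O(\sigma_k)$ in $H$ by (3.4). Since $z=y$ on $[t_*,3T/4]$, Lemma 2.2 gives, uniformly on this interval,

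$$\|\delta_{\sigma_k}(t)\|_H\le C_0\eta\|\chi\|_{L^2}+C(t-t_*)+o(1). \tag{3.8}$$

*Step 4: Conclusion.* Fix $\eta$ with $(C_0+C_1)\eta\le\beta/2$. For $0<\varrho<T/4$, let $\omega\in C_c^\infty((0,t_*+\varrho);[0,1])$ equal one on $[t_1,t_*]$ and be non-increasing afterwards. Define

$$g:=\omega\zeta,\qquad f:=-g'+Ag. \tag{3.9}$$

From (3.5), (3.7) and (3.8), we obtain

$$\liminf_{k\to\infty}(\delta_{\tau_k}-\delta_{\sigma_k},f)_{\mathcal H}\ge\tfrac\beta2\|\chi\|_{L^2}^2-C\varrho,$$

with $C$ independent of $\varrho$. The right-hand side is positive for small $\varrho$. This proves (II). $\square$

REMARK 3.4. *Theorem 3.2 shows, for example, that the biharmonic parabolic obstacle problem with $K=\{v\in H_0^2(\Omega)\mid v\ge0\}$ is not directionally differentiable. For the constraint $|y|\le1$ in $\Omega$, every unit vector occurs as a normal $\nu$. Differentiability then forces $m=1$ and a scalar principal symbol. In general, the eigenvector condition in (II) is the one that appears in the theory of invariant regions [9].*

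**4. Directional Differentiability of the Solution Map.** We now return to obstacle systems and prove the main result.

THEOREM 4.1 (Characterization of Directional Differentiability). *Under Assumption 2.4, the following statements are equivalent:*

- (a) *For all $u,h\in\mathcal V^*$, there is a $\delta=:S'(u;h)$ such that, as $\tau\searrow0$,*
$$\delta_\tau\to\delta\ \text{in }L^q(0,T;H)\ \ \forall q\in[1,\infty),\qquad\delta_\tau\rightharpoonup\delta\ \text{in }\mathcal V,\qquad\delta_\tau\overset{\star}{\rightharpoonup}\delta\ \text{in }L^\infty(0,T;H).$$
- (b) *For all $u\in\mathcal H$ and $h\in C_c^\infty(Q)^N$, the quotients $\delta_\tau$ converge in the sense of distributions.*
- (c) *The condition (MP) holds.*

*Moreover, $\delta_\tau$ converges strongly in $\mathcal V$ for all $u,h\in\mathcal V^*$ if and only if $|E|=0$.*

REMARK 4.2.

- (i) *Since $S$ is Lipschitz, the strong convergence statements hold in the sense of Hadamard [4, Proposition 2.49].*
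- (ii) *Because $u$ ranges over $\mathcal V^*$, statement (a) covers boundary controls. It also covers obstacles $\psi\in V$, by the substitution $(y,u)\mapsto(y-\psi,u-A\psi)$.*
- (iii) *If $|E|=0$, then the proof gives strong convergence for every operator $A$ as in Assumption 2.1(ii). In particular, the coefficients may be merely bounded and measurable.*
- (iv) *For the classical obstacle problem, the weak convergence in $\mathcal V$ obtained in [7, Theorem 4.1] cannot be improved to strong convergence.*

Off-diagonal terms of second order cannot be handled by weak convergence alone. We therefore have to locate the energy that the scalar difference quotients lose in the limit. The following notion makes this precise.

DEFINITION 4.3. *A bounded family $\{w_\tau\}\subset\mathcal V$ **vanishes up to a defect in $E$** if $w_\tau\to0$ in $\mathcal H$ as $\tau\searrow0$ and if every weak-$\star$ accumulation point $\mathfrak m\in C(\overline\Omega)^*$, for $\tau\searrow0$, of the measures*

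$$\Big(\int_0^T|\nabla w_\tau|^2dt\Big)dx$$

*is absolutely continuous with respect to the Lebesgue measure and concentrated on $E$. An operator $A$ has **property (D)** if, for all $u,h\in\mathcal V^*$, there is a $\delta\in\mathcal V$ such that $\delta_\tau-\delta$ vanishes up to a defect in $E$.*

Up to and including Proposition 4.7, we assume that $N=n=1$ and that $A=L$, where

$$\langle Lv,w\rangle=\int_\Omega a\nabla v\cdot\nabla w+vw\,dx$$

with a smooth, symmetric, uniformly positive definite matrix field $a$. We use the norm $\|v\|_V^2=\langle Lv,v\rangle$. All pairings now include the integration in time.

Let $\mathcal W:=L^2(\mathbb R;V)$. For $\gamma\ge0$, define $G_\gamma:=(\partial_t+L+\gamma)^{-1}:\mathcal W^*\to\mathcal W$ and $G:=G_0$. The semigroup $P_s:=e^{-sL}$ preserves positivity, so $0\le G_\gamma\mu\le G\mu$ for $\mu\ge0$. The cone of parabolic potentials is

$$\mathcal P:=\operatorname{cl}_{\mathcal W}\{G\mu\mid0\le\mu\in\mathcal W^*\}.$$

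We expand $p\in\mathcal W$ in the eigenfunctions of $L$, with eigenvalues $\lambda_j\ge1$, and write $\hat p_j(\omega)$ for the unitary Fourier transforms of the coefficients. Finally, let $k_s(t):=s^{-1/2}e^{-t^2/s^2}$. Convolution in time with $k_s$ has the Fourier multiplier $\sqrt{\pi s}\,e^{-s^2\omega^2/4}$.

The quantity $\int_{\mathbb R}|k_s'*p|^2dt$ detects jumps in time. If $p$ has a single jump of height $f(x)$, then it tends to a multiple of $f(x)^2$ as $s\searrow0$. The key fact is that, for potentials, it cannot concentrate in space.

LEMMA 4.4 (Equi-Integrability). *For every $p\in\mathcal P$ and $\epsilon>0$, there is an $\eta>0$ such that*

$$\limsup_{s\searrow0}\int_U\int_{\mathbb R}|k_s'*p|^2\,dt\,dx\le\epsilon\qquad\text{for all measurable }U\subset\Omega\text{ with }|U|\le\eta .$$

*Proof.* Define

$$\Phi_s:=k_s*P_s(\partial_t+L)p,\qquad g_s(x):=\int_{\mathbb R}\Phi_s(t,x)^2\,dt .$$

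Since $\int_0^\infty se^{-s^2\omega^2/2-2s\lambda}ds\le\min(\omega^{-2},(2\lambda)^{-2})$, Plancherel's theorem gives

$$\int_0^\infty\|\Phi_s\|_{\mathcal W}^2\,ds\le4\|p\|_{\mathcal W}^2. \tag{4.1}$$

The multiplier of the map $p\mapsto\Phi_s-k_s'*p$ is bounded in modulus by

$$C\big(s^{-1/2}(1-e^{-s\lambda_j})+s^{1/2}\lambda_je^{-s\lambda_j}\big)\le C\lambda_j^{1/2}\min\big(1,(s\lambda_j)^{1/2}\big).$$

By dominated convergence, $\Phi_s-k_s'*p\to0$ in $L^2(\mathbb R\times\Omega)$. It therefore suffices to estimate $\int_Ug_s\,dx$.

Fix a smooth non-decreasing function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. For $R>0$, let $\Psi(r):=\int_0^r\psi(r'/R)\,dr'$. Then $r-2R\le\Psi(r)\le(r-R)^+$. We claim that

$$\int_\Omega\Psi(g_s)\,dx\le\int_\Omega\Psi(g_{s_0})\,dx+C\int_s^{s_0}\|\Phi_r\|_{\mathcal W}^2\,dr,\qquad0<s<s_0, \tag{4.2}$$

with $C$ independent of $R$.

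Both sides of (4.2) are continuous in $p\in\mathcal W$, so we may assume that $p=G\mu$ with $0\le\mu\in\mathcal W^*$. Then $\mu_s:=P_s\mu$ is a non-negative element of $L^2(\mathbb R\times\Omega)$, and $\Phi_s=k_s*\mu_s$. Differentiation gives

$$\frac{d}{ds}\int_\Omega\Psi(g_s)\,dx=\int_\Omega\Psi'(g_s)\int_{\mathbb R}\mu_s\,\big(\partial_s(k_s*k_s)*\mu_s\big)\,dt\,dx-2\big\langle L\Phi_s,\Psi'(g_s)\Phi_s\big\rangle .$$

The first term is non-negative, because $(k_s*k_s)(t)=\sqrt{\pi/2}\,e^{-t^2/(2s^2)}$ is non-decreasing in $s$.

For the second term, note that $f\mapsto\psi(\|f\|^2/R)f$ is a $C^1$-map of $L^2(\mathbb R)$ into itself whose derivative is bounded by $1+4\|\psi'\|_\infty$. Apply it to $\Phi_s$, viewed as an element of $H^1(\Omega;L^2(\mathbb R))$. The chain rule and (2.1) show that $\Psi'(g_s)\Phi_s\in\mathcal W$, with norm at most $C\|\Phi_s\|_{\mathcal W}$. This proves (4.2).

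It follows that, for all $s<s_0$,

$$\int_Ug_s\,dx\le2R|U|+\int_\Omega(g_{s_0}-R)^+dx+C\int_0^{s_0}\|\Phi_r\|_{\mathcal W}^2\,dr .$$

We first choose $s_0$ small, using (4.1), then $R$ large, and then $\eta$ small. $\square$

In the elliptic theory, multipliers and states are paired by a bounded bilinear form. The parabolic pairing $\langle\mu,G\nu\rangle$ is not bounded in terms of $\|G\mu\|_{\mathcal W}$ and $\|G\nu\|_{\mathcal W}$, but it can be enclosed between two bounded forms. For $\gamma>0$ and $p,q\in\mathcal W$, define

$$b_\gamma(p,q):=\sum_j\int_{\mathbb R}\frac{\gamma(\lambda_j-i\omega)}{i\omega+\lambda_j+\gamma}\,\overline{\hat p_j}\,\hat q_j\,d\omega,\qquad e_\gamma(p,q):=\sum_j\int_{\mathbb R}\frac{(\lambda_j+\gamma)(\omega^2+\lambda_j^2)}{\omega^2+(\lambda_j+\gamma)^2}\,\overline{\hat p_j}\,\hat q_j\,d\omega .$$

Both forms are bounded on $\mathcal W$, and $e_\gamma$ is symmetric and positive semidefinite. Detecting irregular potentials through the behavior of such energies as $\gamma\to\infty$ is a classical device of potential theory, cf. [14].

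For $\chi\in C^\infty(\mathbb R^d;[0,1])$, we also need the bounded linear operator

$$\mathcal C_\chi:\mathcal W\to\mathcal W,\qquad\mathcal C_\chi p:=\chi^2p+G\big(\chi^2Lp-L(\chi^2p)\big).$$

It satisfies $\mathcal C_\chi G\mu=G(\chi^2\mu)$.

LEMMA 4.5.

- (i) *For all $0\le\mu,\nu\in\mathcal W^*$, it holds $0\le\langle\mu,G\nu\rangle-b_\gamma(G\mu,G\nu)\le2e_\gamma(G\mu,G\nu)$.*
- (ii) *For all $p\in\mathcal P$, it holds $e_\gamma(p,p)\le\|p\|_{\mathcal W}^2$.*
- (iii) *For every $p\in\mathcal P$ and $\epsilon>0$, there is an $\eta>0$ such that $\limsup_{\gamma\to\infty}e_\gamma(\mathcal C_\chi p,\mathcal C_\chi p)\le\epsilon$ whenever $|\Omega\cap\operatorname{supp}\chi|\le\eta$.*

*Proof.* By Plancherel's theorem,

$$b_\gamma(G\mu,G\nu)=\langle\mu,(G-G_\gamma)\nu\rangle,\qquad2e_\gamma(G\mu,G\nu)=\langle\mu,G_\gamma\nu\rangle+\langle\nu,G_\gamma\mu\rangle .$$

The positivity of $G_\gamma$ gives (i). Assertion (ii) follows from $\langle\mu,G_\gamma\mu\rangle\le\langle\mu,G\mu\rangle=\|G\mu\|_{\mathcal W}^2$ and continuity.

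For every $f\in\mathcal W^*$, we have $e_\gamma(Gf,Gf)\le\sum_j\int(\lambda_j+\gamma)^{-1}|\hat f_j|^2d\omega\to0$. To prove (iii), we may thus replace $\mathcal C_\chi p$ by $q:=\chi^2p$. The multiplier of $e_\gamma$ is the sum of two terms. One of them is at most $\lambda_j$ and tends to zero pointwise as $\gamma\to\infty$. The other one is

$$\frac{\gamma\omega^2}{\omega^2+(\lambda_j+\gamma)^2}\le\frac{\gamma\omega^2}{\omega^2+\gamma^2}=\int_0^\infty\gamma e^{-s^2\gamma^2/2}\,s\omega^2e^{-s^2\omega^2/2}\,ds .$$

The norms $\|k_s'*q\|_{L^2(\mathbb R\times\Omega)}$ are bounded for $s$ away from zero. Consequently,

$$\limsup_{\gamma\to\infty}e_\gamma(q,q)\le\limsup_{\gamma\to\infty}\frac1\pi\int_0^\infty\gamma e^{-s^2\gamma^2/2}\|k_s'*q\|_{L^2}^2\,ds\le\limsup_{s\searrow0}\|\chi^2\,k_s'*p\|_{L^2}^2,$$

and Lemma 4.4 applies. $\square$

To use these estimates, we must split differences of multipliers into non-negative parts. This is possible by a dual comparison principle of Lewy–Stampacchia type, cf. [15] and the use of multiplier maps in [3]. Let $\mathcal K$ be the set of $K$-valued elements of $\mathcal V$.

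LEMMA 4.6. *Let $u_1,u_2\in\mathcal H$, with states $y_1,y_2$ and multipliers $\varphi_1,\varphi_2$.*

- (i) *It holds $\varphi_1\ge0$ and $\langle\varphi_1,y_1\rangle=0$. Every $\mu\in\mathcal V^*$ with $0\le\mu\le\varphi_1$ is non-negative on $\mathcal K$.*
- (ii) *If $u_1\le u_2$, then $\varphi_2\le\varphi_1$.*

*Proof.* Since $K$ is a convex cone that contains all non-negative functions, (P) implies that $\varphi_1$ is non-negative on $\mathcal K$, that $\varphi_1\ge0$, and that $\langle\varphi_1,y_1\rangle=0$. For $v\in\mathcal K$, we have $\pm v^-\in\mathcal K$. Hence $\langle\varphi_1,v^-\rangle=0$, and so $\langle\mu,v\rangle=\langle\mu,v^+\rangle\ge0$. This proves (i).

For (ii), we test the two EVIs with $\min(y_1,y_2)$ and $\max(y_1,y_2)$ and obtain $w:=y_2-y_1\ge0$. Since $\langle\varphi_2,w\rangle=-\langle\varphi_2,y_1\rangle\le0$, we have $\langle\varphi_2,w\rangle=0$. Let $0\le v\in\mathcal V$ and $v_\epsilon:=(v-w/\epsilon)^+$. From $0\le v-v_\epsilon\le w/\epsilon$, we get $\langle\varphi_2,v\rangle=\langle\varphi_2,v_\epsilon\rangle$. Therefore

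$$\langle\varphi_1-\varphi_2,v\rangle\ge\langle\varphi_1-\varphi_2,v_\epsilon\rangle\ge-(w',v_\epsilon)_{\mathcal H}-\langle Lw,v_\epsilon\rangle .$$

Here, $\langle Lw,v_\epsilon\rangle=\epsilon\langle Lv,v_\epsilon\rangle-\epsilon\|v_\epsilon\|_{\mathcal V}^2\le\frac\epsilon4\|v\|_{\mathcal V}^2$. Further, $v_\epsilon\to v\mathbb 1_{\{w=0\}}$ in $\mathcal H$, and $w'=0$ a.e. on $\{w=0\}$. Letting $\epsilon\searrow0$ proves (ii). $\square$

PROPOSITION 4.7 (The Scalar Defect). *The operator $L$ has property (D).*

*Proof.* By (2.1), the scalar problem satisfies [7, Assumption 2.1]. Hence, [7, Lemma 4.4] applies: for $u,h\in\mathcal H$ and $0<\sigma<\tau$, it holds $\delta_\sigma\le\delta_\tau$ a.e. By continuity, the same is true for $u,h\in\mathcal V^*$. As $\{\delta_\tau\}$ is bounded in $\mathcal V$, it converges strongly in $\mathcal H$ and weakly in $\mathcal V$ to some $\delta$.

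Let $\mathfrak m$ be an accumulation point as in Definition 4.3 for $w_\tau=\delta_\tau-\delta$. We must show that $\mathfrak m(\Gamma)=0$ for every compact set $\Gamma\subset\overline\Omega$ that is either null or disjoint from $E$. Replacing $h$ by $\tilde h$ changes $w_\tau$ by at most $2C_0\|h-\tilde h\|_{\mathcal V^*}$ in $\mathcal V$. Along a subsequence, it thus changes $\mathfrak m(\Gamma)^{1/2}$ by at most $C\|h-\tilde h\|_{\mathcal V^*}$. We may therefore assume that $h\in\mathcal H$.

*Step 1: Splitting the multipliers.* Suppose first that $u\in\mathcal H$. Let $\tilde\varphi_\tau$ be the multiplier for $u+\tau h^+$, and set

$$\alpha_\tau:=(\varphi_\tau-\tilde\varphi_\tau)/\tau,\qquad\beta_\tau:=(\varphi-\tilde\varphi_\tau)/\tau .$$

By Lemma 4.6,

$$0\le\alpha_\tau\le\varphi_\tau/\tau,\qquad0\le\beta_\tau\le\varphi/\tau,\qquad\delta_\tau'+L\delta_\tau=h+\alpha_\tau-\beta_\tau .$$

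Extend $h$, $\alpha_\tau$ and $\beta_\tau$ by zero to $\mathbb R$, and let $p_\tau:=G\alpha_\tau$ and $q_\tau:=G\beta_\tau$. These functions vanish for $t<0$, evolve by $P_s$ for $t>T$, and are given on $[0,T]$ by

$$p_\tau=\frac{S(u+\tau h)-S(u+\tau h^+)}{\tau}+Gh^-,\qquad q_\tau=\frac{S(u)-S(u+\tau h^+)}{\tau}+Gh^+ .$$

These formulas define $p_\tau,q_\tau\in\mathcal P$ for every $u\in\mathcal V^*$. Both depend continuously on $u$ and are bounded in $\mathcal W$ uniformly in $\tau$. Set

$$f_\tau:=Gh+p_\tau-q_\tau,\qquad r_\tau:=G|h|+p_\tau+q_\tau\in\mathcal P .$$

Then $f_\tau=\delta_\tau$ on $(0,T)$. For $u\in\mathcal H$, Lemma 4.5(i) yields

$$|\langle\mu,\delta_\tau\rangle-b_\gamma(G\mu,f_\tau)|\le2e_\gamma(G\mu,r_\tau)\qquad\text{for all }0\le\mu\in\mathcal V^*. \tag{4.3}$$

*Step 2: A local energy estimate.* Let $u\in\mathcal H$, $\sigma,\tau>0$, and $\chi\in C^\infty(\mathbb R^d;[0,1])$. By Lemma 4.6(i),

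$$\tau^2\langle\chi^2(\alpha_\tau-\beta_\tau),\delta_\tau\rangle=-\langle\chi^2\varphi_\tau,y\rangle-\langle\chi^2\varphi,y_\tau\rangle\le0 .$$

We test the equation for $\delta_\tau-\delta_\sigma$ with $\chi^2(\delta_\tau-\delta_\sigma)$ and use this inequality for $\tau$ and for $\sigma$. With some $c>0$, we obtain

$$c\|\chi\nabla(\delta_\tau-\delta_\sigma)\|_{L^2(Q)}^2\le C_\chi\|\delta_\tau-\delta_\sigma\|_{\mathcal H}^2-\langle\chi^2(\alpha_\tau-\beta_\tau),\delta_\sigma\rangle-\langle\chi^2(\alpha_\sigma-\beta_\sigma),\delta_\tau\rangle. \tag{4.4}$$

Two of the four cross terms are controlled by Lemmas 4.6(i) and 2.3:

$$-\langle\chi^2\alpha_\sigma,\delta_\tau\rangle\le\frac{\langle\varphi_\sigma,y\rangle}{\sigma\tau}\le C\frac\sigma\tau,\qquad\langle\chi^2\beta_\tau,\delta_\sigma\rangle\le\frac{\langle\varphi,y_\sigma\rangle}{\sigma\tau}\le C\frac\sigma\tau .$$

The other two arise from these by exchanging $\sigma$ and $\tau$. By (4.3), the exchange changes the $\alpha$-term by at most

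$$\mathcal R^p_\gamma(\sigma,\tau):=\big|b_\gamma(\mathcal C_\chi p_\tau,f_\sigma)-b_\gamma(\mathcal C_\chi p_\sigma,f_\tau)\big|+2e_\gamma(\mathcal C_\chi p_\tau,r_\sigma)+2e_\gamma(\mathcal C_\chi p_\sigma,r_\tau).$$

It changes the $\beta$-term by at most the analogous expression $\mathcal R^q_\gamma(\sigma,\tau)$. Thus (4.4) implies

$$c\|\chi\nabla(\delta_\tau-\delta_\sigma)\|_{L^2(Q)}^2\le C_\chi\|\delta_\tau-\delta_\sigma\|_{\mathcal H}^2+4C\frac\sigma\tau+\mathcal R^p_\gamma(\sigma,\tau)+\mathcal R^q_\gamma(\sigma,\tau). \tag{4.5}$$

The constants do not depend on $u$, and all terms are continuous in $u\in\mathcal V^*$. Hence, (4.5) holds for every $u\in\mathcal V^*$.

*Step 3: Passage to the limit.* Take a sequence of parameters that generates $\mathfrak m$ and along which $p_\tau$, $q_\tau$, $r_\tau$ converge weakly in $\mathcal W$ to $p,q,r\in\mathcal P$. Along this sequence, let first $\sigma\searrow0$ and then $\tau\searrow0$ in (4.5). Since $b_\gamma$ and $e_\gamma$ are bounded, they are separately weakly continuous, and the $b_\gamma$-terms cancel in the limit. Using Lemma 4.5(ii), we arrive at

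$$c\int_{\overline\Omega}\chi^2\,d\mathfrak m\le4e_\gamma\big(\mathcal C_\chi(p+q),r\big)\le4\,e_\gamma\big(\mathcal C_\chi(p+q),\mathcal C_\chi(p+q)\big)^{1/2}\|r\|_{\mathcal W}\qquad\forall\gamma>0. \tag{4.6}$$

If $|\Gamma|=0$, then we choose $\chi=1$ on $\Gamma$ with a support of arbitrarily small measure. Lemma 4.5(iii) and (4.6) give $\mathfrak m(\Gamma)=0$.

If $\Gamma\cap E=\emptyset$, then we choose $\chi=1$ on $\Gamma$ and $\chi=0$ near $E$. In this case $\pm\chi^2v\in\mathcal K$ for all $v\in\mathcal V$, so $\chi^2\alpha_\tau=\chi^2\beta_\tau=0$ for $u\in\mathcal H$ by Lemma 4.6(i). By continuity, $\mathcal C_\chi(p+q)=0$ for all $u\in\mathcal V^*$. Again, (4.6) gives $\mathfrak m(\Gamma)=0$. $\square$

A related link between jumps and the strong convergence of gradients along monotone sequences appears in Peng's monotonic limit theorem [13].

We return to general $n$ and $N$. The passage to systems is a continuation argument.

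LEMMA 4.8. *Let $A_0$ and $A_1$ satisfy Assumption 2.1(ii), and let $B:=A_1-A_0$. Suppose that $Bw_\tau\to0$ in $\mathcal V^*$ whenever $w_\tau$ vanishes up to a defect in $E$. If $A_0$ has property (D), then so does $A_1$.*

*Proof.* The solution maps $S_\theta$ of the operators $A_\theta:=A_0+\theta B$, $\theta\in[0,1]$, have a common Lipschitz constant $C_0$. Choose $\epsilon>0$ with $1/\epsilon\in\mathbb N$ and $\epsilon C_0\|B\|\le1/2$. It suffices to show that (D) passes from $A_\theta$ to $A_{\theta+\epsilon}$.

For $u\in\mathcal H$, (P) gives

$$S_{\theta+\epsilon}(u)=S_\theta\big(u-\epsilon BS_{\theta+\epsilon}(u)\big).$$

By continuity, this identity holds for all $u\in\mathcal V^*$. Fix $u,h\in\mathcal V^*$ and set $\tilde u:=u-\epsilon BS_{\theta+\epsilon}(u)$. The derivative $S_\theta'(\tilde u;\cdot):\mathcal V^*\to\mathcal V$ is $C_0$-Lipschitz. By Banach's fixed point theorem, there is a $\delta\in\mathcal V$ with $\delta=S_\theta'(\tilde u;h-\epsilon B\delta)$.

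Let $\tilde\delta_\tau$ be the difference quotients of $S_\theta$ at $\tilde u$ in the direction $h-\epsilon B\delta$. The quotient $\delta_\tau$ of $S_{\theta+\epsilon}$ is the difference quotient of $S_\theta$ at $\tilde u$ in the direction $h-\epsilon B\delta_\tau$. Therefore

$$\|\delta_\tau-\tilde\delta_\tau\|_{\mathcal V}\le\epsilon C_0\|B(\delta_\tau-\delta)\|_{\mathcal V^*}\le\tfrac12\|\delta_\tau-\tilde\delta_\tau\|_{\mathcal V}+\epsilon C_0\|B(\tilde\delta_\tau-\delta)\|_{\mathcal V^*}.$$

The last term tends to zero by assumption. Hence $\delta_\tau-\tilde\delta_\tau\to0$ in $\mathcal V$, and $\delta_\tau-\delta$ vanishes up to a defect in $E$. $\square$

*Proof of Theorem 4.1.* The implication (a) $\Rightarrow$ (b) is trivial.

(b) $\Rightarrow$ (c): We first reduce to $y_0=0$. Let $\vartheta\ge0$ be smooth with $\vartheta(0)=1$ and $\vartheta(T/2)=0$. Since $K$ is a cone, $\vartheta S(0)$ solves (P) on $(0,T/2)$ with the right-hand side $\vartheta'S(0)$. The state can thus be steered to zero at time $T/2$, and we may work on $(T/2,T)$.

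If (MP) fails, then there is an $i\le n$ such that, for all $x$ in a subset of $E$ of positive measure, the $i$-th unit vector $\mathbf e_i$ fails to be an eigenvector of $M(x,\xi)$ for some $\xi$. Assumption 3.1 holds for $E\cap\Omega$ with

$$Z=[0,\infty)^n\times\mathbb R^{N-n},\qquad z_0=\sum_{j\le n,\,j\ne i}\mathbf e_j,\qquad\nu=\mathbf e_i .$$

Theorem 3.2(II) then contradicts (b).

(c) $\Rightarrow$ (a): For $i\le n$, let $L_i$ be the scalar operator $L$ with the coefficient matrix $(a^{kl}_{ii})_{k,l}$. Let $v''$ arise from $v$ by setting the first $n$ components to zero. Define

$$\langle A_0v,w\rangle:=\sum_{i\le n}\langle L_iv_i,w_i\rangle+\langle Av'',w''\rangle .$$

The EVI for $A_0$ splits into $n$ scalar problems and a linear equation. By Proposition 4.7, $A_0$ has property (D).

The operator $B:=A-A_0$ consists of a term of order zero and a principal part with coefficients $b^{kl}$. By (MP) and the symmetry of $M$, we have $b^{kl}+b^{lk}=0$ a.e. on $E$. Let $w_\tau$ vanish up to a defect in $E$, and consider a sequence along which the measures in Definition 4.3 converge to $\mathfrak m$. We treat the three parts of $Bw_\tau$ in turn.

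The term of order zero tends to zero, since $w_\tau\to0$ in $\mathcal H$. The part with the coefficients $\frac12(b^{kl}+b^{lk})$ tends to zero in $\mathcal V^*$, since these are continuous and vanish $\mathfrak m$-a.e. For the remaining coefficients $\tilde b^{kl}=-\tilde b^{lk}$, take $\chi\in C_c^\infty(\Omega;[0,1])$. Integration by parts gives

$$\sum_{k,l}\int_\Omega\chi\tilde b^{kl}\partial_lw\cdot\partial_kv\,dx=-\sum_{k,l}\int_\Omega\partial_l(\chi\tilde b^{kl})w\cdot\partial_kv\,dx\qquad\forall v,w\in V,$$

so this contribution also tends to zero. Altogether,

$$\limsup\|Bw_\tau\|_{\mathcal V^*}^2\le C\int_{\overline\Omega}(1-\chi)^2\,d\mathfrak m .$$

The right-hand side can be made arbitrarily small, because $\mathfrak m(\partial\Omega)=0$.

Lemma 4.8 now shows that $A$ has property (D). In particular, $\delta_\tau\to\delta$ in $\mathcal H$. Together with the bounds in $\mathcal V$ and $L^\infty(0,T;H)$, this gives (a).

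Finally, suppose that $|E|=0$. Then vanishing up to a defect in $E$ is the same as strong convergence to zero in $\mathcal V$, and Lemma 4.8 applies to every bounded $B$. Taking $A_0=1-\Delta$ in each component, we obtain strong convergence for every $A$ as in Assumption 2.1(ii). If $|E|>0$, then strong convergence fails by Theorem 3.2(I) and the above reduction to $y_0=0$. $\square$

**5. Consequences for Optimal Control.** Let Assumption 2.4 hold, let $U\hookrightarrow\mathcal V^*$ be a Banach space, and let $\mathcal U_{ad}\subset U$ be convex. We consider the problem

$$\min\ \mathcal J(y,u)\quad\text{s.t.}\quad y=S(u),\quad u\in\mathcal U_{ad}. \tag{O}$$

COROLLARY 5.1 (Bouligand Stationarity). *Suppose that (MP) holds and that $\mathcal J:\mathcal Y\times U\to\mathbb R$ is locally Lipschitz and Gâteaux differentiable. Here, $\mathcal Y=L^q(0,T;H)$ for some $q\in[1,\infty)$; if $|E|=0$, then $\mathcal Y=\mathcal V$ is also allowed. Then every local minimizer $\bar u$ of (O), with state $\bar y$, satisfies*

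$$\langle\partial_y\mathcal J(\bar y,\bar u),S'(\bar u;h)\rangle+\langle\partial_u\mathcal J(\bar y,\bar u),h\rangle\ge0\qquad\forall h\in\mathcal U_{ad}-\bar u .$$

*Proof.* Combine Theorem 4.1 with the chain rule [4, Propositions 2.47, 2.49]. $\square$

One might hope that the controls of Section 3 cannot be optimal. They can, even for a standard tracking functional.

PROPOSITION 5.2. *Suppose that (MP) fails, that $y_0=0$, and that $U=\mathcal U_{ad}=\mathcal H$. Then there exist $y_d,u_d\in C_c^\infty(Q)^N$ such that*

$$j(u):=\tfrac12\|S(u)-y_d\|_{\mathcal H}^2+\tfrac12\|u-u_d\|_{\mathcal H}^2$$

*has a unique global minimizer, and $j$ is not directionally differentiable there.*

*Proof.* Let $\bar u$, $h$, $f$ be the functions from Theorem 3.2(II) for $\nu=\mathbf e_i$. Let $\bar y:=S(\bar u)$, and let $g$ be as in (3.9). Set $y_d:=\bar y-f$ and $u_d:=\bar u+g$. Consider any $u\in\mathcal H$, with state $y$ and multiplier $\varphi$. Since the multiplier of $\bar y$ vanishes, we have

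$$(y-\bar y,f)_{\mathcal H}-(u-\bar u,g)_{\mathcal H}=\int_0^T\langle\varphi,g\rangle\,dt .$$

The right-hand side is non-negative, because $g$ takes values in the cone $K$. Hence

$$j(u)-j(\bar u)=\tfrac12\|y-\bar y\|_{\mathcal H}^2+\tfrac12\|u-\bar u\|_{\mathcal H}^2+\int_0^T\langle\varphi,g\rangle\,dt\ge\tfrac12\|u-\bar u\|_{\mathcal H}^2 .$$

Thus $\bar u$ is the unique global minimizer. Moreover,

$$\frac{j(\bar u+\tau h)-j(\bar u)}{\tau}=(\delta_\tau,f)_{\mathcal H}-(h,g)_{\mathcal H}+O(\tau),$$

and this expression has no limit as $\tau\searrow0$. $\square$

**6. Concluding Remarks and Open Questions.** For symmetric second-order systems with lower bounds, directional differentiability is decided by the principal symbol on the constraint set, up to Lebesgue null sets. This also explains the contrast between [11] and [7]. The scalar difference quotients can lose energy only on a part of $E$ of positive measure. Differentiability survives exactly when no coupling of top order acts on that part.

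Several questions remain. We have not characterized $S'(u;h)$ by an auxiliary variational inequality. It would be interesting to know whether the weak linearized inequality [7, (4.2)] is uniquely solvable for every null set $E$. Our sufficiency proof uses second-order potential theory, so it leaves open thin obstacles for operators of higher order. For general convex sets $Z$, we have obtained only a necessary condition, and the results of [6] suggest that the angles of $Z$ must enter a sufficient one.
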